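\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\epsilon}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\CK}{\mathsf{CK}}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\Prof}{Prof}
\DeclareMathOperator{\Ver}{Ver}

\title{A Rice-type theorem for MSO-definable epistemic properties of labeled finite-state automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
Two or more agents observe a finite-state automaton whose states carry colours from a fixed finite set. Fix a property of their knowledge about the colour of the current state, or of a bygone state. Assume that it is invariant under bisimulation, is definable in monadic second-order logic (MSO) from the colours and the indistinguishability relations, and is satisfied by at least one automaton. We prove that its verification is decidable if and only if it has finite order, in which case high-order observers of one fixed order verify it. Otherwise, the automata satisfying it are not even recursively enumerable. Which case holds can be computed from a defining formula. The theorem fails without the definability assumption.

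\tableofcontents

\section{Introduction}

A \emph{finite-state automaton} (FSA) $G$ is watched by $m\ge2$ \emph{agents} $A_1,\dots,A_m$. Every agent knows $G$ and all labeling functions, but sees only its own labels. An agent can estimate the current state of $G$, or a bygone state in the light of later observations. It can also estimate the estimate of another agent, and nesting $n$ such inferences gives an \emph{order-$n$ estimate}. Cui et al.\ \cite{Cui22,Cui24} studied properties of order $2$, Zhang et al.\ \cite{ZHGS} studied every finite order, and Zhang \cite{Z26} introduced order-$2$ bygone-state opacity. These properties can be verified by applying the concurrent composition \cite{ZG} and the observer \cite{RS} a fixed number of times. The conclusion of \cite{Z26} raises the questions of other verification tools and of the relation to epistemic logic. We ask whether any other tool could verify more.

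Epistemic logic expresses requirements with no visible bound on the nesting, such as common knowledge. Model checking is decidable for bounded nesting, where the exact complexity is known \cite{BMM}, and undecidable with common knowledge \cite{vdM,vdMS}. Bozianu, Dima and Enea \cite{BDE} found a decidable part of the epistemic $\mu$-calculus by restricting how fixed points mix agents. These results concern logics and their syntactic fragments, and do not determine which individual requirements can be verified. Example~\ref{ex} gives three similar common-knowledge requirements whose verification is, respectively, decidable, $\Pi^0_1$-complete and $\Pi^0_2$-complete.

We consider bisimulation-invariant properties that refer to states through a fixed finite set of colours, such as ``secret'' and ``non-secret''. Such a property is \emph{definable} if monadic second-order logic (MSO) expresses it from the colours and the agents' indistinguishability relations. This allows common knowledge and arbitrary fixed points over knowledge operators, but not temporal operators. We prove three results, each for both current and bygone states.
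\begin{enumerate}
\item Let a definable property be satisfied by at least one automaton. Verifying that it holds along all runs is decidable if and only if it has finite order, and the alternative is computable. On divergence-free automata, if one of them satisfies the property, the undecidable cases split further. Either observers of increasing order expose every violation, or verification is $\Pi^0_2$-hard (Theorem~\ref{main}).
\item Evaluating a definable property at a given run is decidable if and only if the property is expressible in basic epistemic logic (Theorem~\ref{point}).
\item Some non-definable property has decidable verification but no finite order (Theorem~\ref{wild}).
\end{enumerate}
Thus the concurrent composition and the observer verify every definable property that any algorithm can verify. To our knowledge, no such classification of individual properties was known.

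The proofs borrow several ideas. We use the Janin--Walukiewicz theorem \cite{JW}. Our analysis of trees that agree to arbitrary depth is related to Otto's test for eliminating recursion from the $\mu$-calculus \cite{Otto}. The splicing condition is a tree version of the gluing criterion for shifts of finite type \cite{LM}. Machines are made reversible by Bennett's history technique \cite{Ben}, as is customary for automatic structures \cite{BG}. Pumping logical types to obtain Rice-like lower bounds appears, for a different problem, in \cite{GGPT}.

\section{Preliminaries}

\subsection{Notation}

Fix $m\ge2$ and a nonempty finite set $C$ of \emph{colours}. Write $[m]=\{1,\dots,m\}$, and write $\ep$ for the empty word. Hardness refers to computable many-one reductions. A $\Pi^0_1$-hard set is not recursively enumerable (r.e.), and a $\Pi^0_2$-hard set is neither r.e.\ nor co-r.e.

A partial function on words is \emph{rational} if a nondeterministic finite transducer computes it. We use the following effective facts \cite{Ber}. Rational functions have regular domains and images. They are closed under composition, definition by regular cases and, when injective, inversion. If $\ep$ is not in the domain, the transducer can be chosen to read exactly one letter, and write a word, on each transition.

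A \emph{counter machine} has finitely many control states, counters and rules. A rule leads from one given control state to another, and increments a counter, decrements a positive counter, or tests that a counter is zero. At most one rule applies to each configuration. The machine halts when none applies.

\begin{fact}\label{machines}
Whether a counter machine runs forever from a given configuration is $\Pi^0_1$-complete \cite{Min}. Whether a counter machine halts from every configuration is $\Pi^0_2$-complete \cite{KS}.
\end{fact}

\subsection{Labeled finite-state automata}

An \emph{automaton} is an FSA $G=(Q,E,\delta,Q_0)$, with $\delta\subset Q\times E\times Q$ and $Q_0\ne\emptyset$, together with labeling functions $\ell_i:E\to\Sigma_i\cup\{\ep\}$, $i\in[m]$, and a colouring $c:Q\to C$. A \emph{run} $\pi$ is a finite path, possibly of length zero, and $\ell_i(\pi)$ is its label sequence. The automaton is \emph{divergence-free} if no cycle $\pi$ of positive length has $\ell_i(\pi)=\ep$ for some $i$.

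A \emph{model} is a nonempty countable set $W$ of \emph{worlds}, with a colouring $c:W\to C$ and equivalence relations $\sim_1,\dots,\sim_m$. The equivalence classes of $\sim_i$ are the \emph{$i$-cells}. \emph{Components} are taken with respect to the union of these relations.

\begin{definition}
An automaton $G$ has a model $W(G)$ in each of two semantics.
\begin{enumerate}
\item \emph{Current-state semantics.} The worlds are the runs from $Q_0$. A run has the colour of its last state, and $\pi\sim_i\pi'$ if $\ell_i(\pi)=\ell_i(\pi')$.
\item \emph{Bygone-state semantics.} The worlds are the pairs $(\pi_1,\pi_2)$ such that $\pi_1\pi_2$ is a run from $Q_0$. A pair has the colour of the last state of $\pi_1$. Two pairs are $\sim_i$-equivalent if they agree on both $\ell_i(\pi_1)$ and $\ell_i(\pi_2)$.
\end{enumerate}
\end{definition}

A \emph{bisimulation} is a colour-preserving relation between two models such that, for related $w,w'$ and every $i$, each world in the $i$-cell of either is related to a world in the $i$-cell of the other. A \emph{morphism} is a colour-preserving map that sends every $i$-cell onto an $i$-cell. Its graph is a bisimulation.

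\begin{fact}\label{finite}
For every finite model $W$ there is an automaton $G$ such that, in both semantics, $W(G)$ has a morphism onto $W$.
\end{fact}

\begin{proof}
Take $W$ as the state set, with one initial state and a transition $v\to v'$ for each pair of worlds. Its $i$-label is $\ep$ if $v\sim_i v'$, and the $i$-cell of $v'$ otherwise. Map $(\pi_1,\pi_2)$ to the last state $v$ of $\pi_1$. The word $\ell_i(\pi_1)$ determines the $i$-cell of $v$. Any $v'\sim_i v$ is obtained, unnoticed by $A_i$, by appending $v\to v'$ to $\pi_1$ and prefixing $v'\to v$ to $\pi_2$. For current states, omit $\pi_2$.
\end{proof}

\subsection{The concurrent composition and the observer}

Define the \emph{order-$n$ estimate} of $A_i$ at a world $w$ by
\[
\Mt_i^0(w)=\emptyset,\qquad
\Mt_i^{n+1}(w)=\bigl\{\bigl(c(v),(\Mt_j^n(v))_{j\ne i}\bigr)\bigm| v\sim_i w\bigr\}.
\]
The \emph{order-$n$ profile} of $w$ is $p_n(w)=(c(w),\Mt_1^n(w),\dots,\Mt_m^n(w))$. There are finitely many profiles of each order, and bisimilar worlds have equal profiles. Also, $p_{n+1}(w)$ determines $p_n(w)$ and each set $\{p_n(v)\mid v\sim_i w\}$.

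For two agents, when the colours are the states themselves, $\Mt^1_1(w)$ is the usual state estimate and $\Mt_2^2(w)$ is a set of pairs $(q,X)$. Order-$2$ bygone-state opacity \cite{Z26} says that, in the bygone-state semantics, this set always contains a pair with $|X|>1$.

Let $\Prof_n(G)$ be the set of order-$n$ profiles in $W(G)$. The following is the construction of \cite{ZHGS}, with a marker added for bygone states.

\begin{fact}\label{obs}
In both semantics, $\Prof_n(G)$ and the order-$n$ profile of a given world are computable. For fixed $n\ge1$, computing $\Prof_n(G)$ takes $n$-fold exponential time.
\end{fact}

\begin{proof}
Represent the worlds as the accepting runs of an FSA $H$. For current states, $H$ is $G$ with all states accepting. For bygone states, add accepting copies $Q\times\{d\}$ of $G$, coloured $d\in C$. Add transitions $q\to(q,c(q))$ with a new label that all agents see.

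Let $O_i^0$ have one state. Form the concurrent composition of $H$ with the $O_j^n$, $j\ne i$. This is the product in which an event $e$ moves $H$ and feeds $\ell_j(e)$ to $O_j^n$. Let $O_i^{n+1}$ be its observer, that is, its powerset automaton with respect to $\ell_i$.

By induction, the state of $O_i^{n+1}$ after $\ell_i(w)$ determines $\Mt_i^{n+1}(w)$, through its members whose $H$-component is accepting. So $\Prof_n(G)$ can be read from the reachable accepting states of the composition of $H$ with $O_1^n,\dots,O_m^n$. Each order costs one exponential.
\end{proof}

\subsection{Trees}

A \emph{tree} is a countable rooted tree with coloured nodes and with edges labeled in $[m]$, in which consecutive edges of a branch have different labels. Its root colour is $c(t)$. Its \emph{$i$-subtrees} are the subtrees at the $i$-children of the root. We obtain $t^i$ from $t$ by keeping only the root and the $i$-subtrees, and $t^{-i}$ by deleting the $i$-subtrees. If $c(t)=c(t')$, then $t+t'$ is obtained by identifying the roots. A tree is \emph{finite-state} if it is the unfolding of a finite graph from a vertex.

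A tree $t$ defines a model $W(t)$ on its nodes. An $i$-cell consists of a node not entered by an $i$-edge, together with its $i$-children.

Write $t\approx t'$ if the trees are bisimilar as downward-directed labeled transition systems. In this case, relate two nodes when their paths from the roots have equal labels and pointwise bisimilar nodes. This is a bisimulation between $W(t)$ and $W(t')$ that relates the roots and involves every node of both.

Conversely, a world $w$ of a model $W$ has an \emph{unfolding} $U(w)$. Its nodes are the sequences $w_0i_1w_1\cdots i_kw_k$ with $w_0=w$, $w_{j-1}\sim_{i_j}w_j$ and $i_j\ne i_{j+1}$. Taking the last world is a morphism from $W(U(w))$ to $W$. The $i$-subtrees of $U(w)$ are the trees $U(v)^{-i}$ with $v\sim_iw$.

The \emph{$n$-type} of a tree is given by
\[
\tp_0(t)=c(t),\qquad
\tp_{n+1}(t)=\bigl(c(t),\{(i,\tp_n(s))\mid s\text{ is an $i$-subtree of }t\}\bigr).
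\]
It determines the lower types. By induction, $\tp_n(U(w))$ and $p_n(w)$ carry the same information, and we identify them. A tree is a \emph{limit} of a set of trees if, for every $n$, it has the same $n$-type as some member of the set.

Call a set of trees \emph{regular} if it is MSO-definable and closed under $\approx$. We use the modal $\mu$-calculus with modalities $\langle i\rangle$ and $[i]$ that follow $i$-edges downwards. A formula is \emph{guarded} if a modality separates each occurrence of a variable from its binder.

\begin{fact}\label{mu}
The regular sets of trees are, effectively, the sets defined by guarded $\mu$-calculus formulas \cite{JW,Koz}. Emptiness of a regular set is decidable, and every nonempty regular set contains a finite-state tree \cite{SE}.
\end{fact}

In detail, \cite{JW} translates an MSO sentence into a formula that holds in $t$ exactly when the sentence holds in the $\omega$-expansion of $t$. This expansion copies every subtree countably many times, so it is a tree $\approx$-equivalent to $t$. For the second assertion, conjoin a formula saying that every node has exactly one colour and consecutive labels differ. Then apply decidability and the finite model property of the $\mu$-calculus.

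\section{Verifiable epistemic properties}

\subsection{Formulation}

\begin{definition}
An \emph{epistemic property} $P$ is a collection of pairs $(W,w)$, with $w$ a world of the model $W$, that is closed under bisimulation. It is \emph{definable} if an MSO formula $\varphi(x)$ over $\sim_1,\dots,\sim_m$ and the colours defines it on all models.

A model is \emph{good} if $P$ holds at all its worlds, and \emph{bad} otherwise. A tree $t$ is good if $W(t)$ is. An automaton $G$ \emph{satisfies} $P$, in a given semantics, if $W(G)$ is good. The \emph{verification problem} $\Ver(P)$ asks whether a given automaton satisfies $P$.
\end{definition}

\emph{Basic epistemic logic} is built from colours, Boolean connectives and operators $K_i$, where $K_i\varphi$ says that $\varphi$ holds throughout the $i$-cell. Common knowledge $\CK\varphi$ says that $\varphi$ holds throughout the component. Formulas built from these operators and least and greatest fixed points all give definable properties.

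\begin{definition}
Let $T_n$ be the set of order-$n$ profiles that occur in good models. Property $P$ \emph{has order $n$} if every model whose order-$n$ profiles all belong to $T_n$ is good. It \emph{has finite order} if it has order $n$ for some $n$.
\end{definition}

If $P$ has order $n$, then $G$ satisfies $P$ exactly when $\Prof_n(G)\subset T_n$, so Fact~\ref{obs} verifies $P$. This notion concerns truth at all worlds. It does not require that $p_n(w)$ determine whether $P$ holds at $w$.

\subsection{Verification}

Fix a definable property $P$. Step~1 isolates two conditions on good trees, and Step~2 shows that together they imply finite order. Steps~3 and~4 build automata that turn a failure of either condition into an undecidable problem. Since $P$ is required everywhere, these automata must not violate it by accident, for instance at unreachable machine configurations or unfinished runs. Step~5 combines the results.

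\subsubsection{Step 1}

The good trees form a regular set, because $W(t)$ is first-order definable in $t$ and $P$ is closed under bisimulation. The same holds for the trees $t$ such that $P$ holds at the root of $W(t)$, and for the good trees whose root has a given profile in $W(t)$. By unfolding and Fact~\ref{mu}, $T_n$ is therefore computable from $n$.

Take guarded formulas for the first two sets. Let $\Theta(t)$ be the set of formulas in their Fischer--Ladner closures that hold in $t$. The \emph{class} of $t$ is
\[
\kappa(t)=\bigl(c(t),\{(i,\Theta(s))\mid s\text{ is an $i$-subtree of }t\}\bigr).
\]
By guardedness, each closure formula unfolds into a Boolean combination of colours and modalities applied to closure formulas. Hence $\kappa(t)$ determines $\Theta(t)$. Let $\Kc$ be the finite set of classes that occur. We obtain the following.
\begin{enumerate}[(K1)]
\item The class of a tree determines its root colour, the edge labels at its root, whether it is good, and whether $P$ holds at its root.
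\item There is a function $F$ with $\kappa(t)=F(c(t),S(t))$, where
\[S(t)=\{(i,\kappa(s))\mid s\text{ is an $i$-subtree of }t\}.\]
It is defined for all $S\subset[m]\times\Kc$ such that, whenever $(i,b)\in S$, trees of class $b$ have no $i$-subtrees.
\item If $t,t'$ have classes $a,b$ and equal root colours, then $\kappa(t+t')$ depends only on $a,b$. We denote it by $a+b$.
\item The trees of a class $a$ form a regular set, which contains a finite-state tree $r_a$.
\end{enumerate}
All these data are computable by Fact~\ref{mu}.

Let $I_n$ be the set of pairs $(\kappa(t),\kappa(t'))$ with $\tp_n(t)=\tp_n(t')$. Then $(a,a')\in I_{n+1}$ if and only if there are a colour $d$ and a set $D\subset[m]\times I_n$ such that
\begin{equation}\label{rec}
\begin{split}
a&=F\bigl(d,\{(i,b)\mid(i,b,b')\in D\}\bigr),\\
a'&=F\bigl(d,\{(i,b')\mid(i,b,b')\in D\}\bigr).
\end{split}
\end{equation}
For one direction, let $D$ record all pairs of $i$-subtrees with equal $n$-types. For the other, attach witnesses for the members of $D$ to two new roots.

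The sets $I_n$ decrease, and each determines the next by the same rule. They are therefore constant from $N:=|\Kc|^2$ onwards.

\begin{definition}
Property $P$ is \emph{closed} if every finitely branching limit of good trees is good. It is \emph{spliceable} if $t^i+(t')^{-i}$ is good whenever $i\in[m]$ and $t,t'$ are good trees with equal $N$-types.
\end{definition}

We need finite descriptions of the failures of these conditions. A \emph{scheme} $\Delta$ for a class $a$ is a finite coloured, edge-labeled graph with an initial vertex $s_0$ and a class $\beta(s)$ at each vertex, such that $\beta(s_0)=a$ and
\[
\beta(s)=F\bigl(c(s),\{(i,\beta(s'))\mid s\xrightarrow{i}s'\}\bigr)\quad\text{for all }s.
\]
By (K1) and (K2), consecutive edges have different labels. Let $\Delta_\infty$ be the unfolding from $s_0$. For $k\in\N$, obtain $\Delta_k$ from $\Delta_\infty$ by replacing each subtree rooted at depth $k$, at a vertex $s$, with $r_{\beta(s)}$. Induction using (K2) gives
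\begin{equation}\label{scheme}
\kappa(\Delta_k)=a,\qquad \tp_k(\Delta_k)=\tp_k(\Delta_\infty)\qquad(k\in\N).
\end{equation}
The class of $\Delta_\infty$ may differ from $a$.

\begin{lemma}\label{schemes}
\begin{enumerate}[(i)]
\item If $(a,a')\in I_N$, there are schemes $\Delta$ for $a$ and $\Delta'$ for $a'$ with $\Delta_\infty=\Delta'_\infty$.
\item If $P$ is not closed, there is a scheme $\Delta$ for a good class such that $\Delta_\infty$ is bad.
\item Whether $P$ is closed, and whether it is spliceable, can be decided from its defining formula.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $I_N=I_{N+1}$ as the vertex set. At each vertex, choose $d$ and $D$ as in \eqref{rec}. Give the vertex the colour $d$ and an $i$-edge to $(b,b')$ for each $(i,b,b')\in D$. The two coordinate projections give the two schemes.

(ii) Let $(X_a)_{a\in\Kc}$ be the greatest solution, in sets of trees, of
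\begin{equation}\label{gfp}
X_a=\bigvee_{F(d,S)=a}\Bigl(d\wedge\bigwedge_{(i,b)\in S}\langle i\rangle X_b\wedge\bigwedge_{i\in[m]}[i]\bigvee_{b:\,(i,b)\in S}X_b\Bigr).
\end{equation}
These sets are regular by Fact~\ref{mu}.

We first show that every finitely branching limit $t$ of the trees of class $a$ belongs to $X_a$. Choose $t_n$ of class $a$ with $\tp_{n+1}(t_n)=\tp_{n+1}(t)$. Some set $S$ equals $S(t_n)$ for infinitely many $n$, and $F(c(t),S)=a$. Since $S$ is finite, each $i$-subtree of $t$ is a limit of class $b$ for some $(i,b)\in S$. Since the root of $t$ has finitely many children, for each $(i,b)\in S$ some $i$-subtree is a limit of class $b$. So the sets of finitely branching limits form a post-fixed point of \eqref{gfp}, as required.

If $P$ is not closed, then by finiteness of $\Kc$ some finitely branching bad tree is a limit of one good class $a$. Thus $X_a$ contains a bad tree. By Fact~\ref{mu}, it contains a bad tree that unfolds a finite graph from a vertex $s_0$.

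The vertices of $\Delta$ are the pairs $(s,b)$ such that the unfolding from $s$ belongs to $X_b$. For each, choose a set $S$ witnessing \eqref{gfp}. Draw an $i$-edge from $(s,b)$ to every vertex $(s',b')$ with $s\xrightarrow{i}s'$ and $(i,b')\in S$. Put $\beta(s,b)=b$ and start at $(s_0,a)$. The diamonds in \eqref{gfp} make this a scheme. The boxes make $\Delta_\infty$ $\approx$-equivalent to the unfolding from $s_0$, so $\Delta_\infty$ is bad.

(iii) By the proof of (ii) and by \eqref{scheme}, $P$ is closed exactly when no $X_a$ with $a$ good contains a bad tree. This is decidable. Next, $P$ is not spliceable exactly when there are $i\in[m]$ and $(a,a'),(b,b')\in I_N$, all of one root colour, such that $a,a'$ have only $i$-subtrees, $b,b'$ have none, and
\begin{equation}\label{failure}
a+b\text{ and }a'+b'\text{ are good},\qquad a+b'\text{ is bad}.
\end{equation}
This is a finite check.
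\end{proof}

\subsubsection{Step 2}

\begin{theorem}\label{glue}
If $P$ is closed and spliceable, then it has order $N+1$.
\end{theorem}

\begin{proof}
Let $W$ be a model whose order-$(N+1)$ profiles lie in $T_{N+1}$. We claim that for every $k\ge N+1$ and every world $w$, some good tree has $k$-type $p_k(w)$. For $k=N+1$, unfold a good model in which this profile occurs.

Assume the claim for $k$. For each world $v$, choose a good tree $t_v$ of $k$-type $p_k(v)$, depending only on $p_k(v)$. There are finitely many such trees. Fix $w$. For each $i$, select one $i$-subtree of $t_w$ for every pair of a class and a $(k-1)$-type that occurs among its $i$-subtrees. Consider the finitely many triples $(i,s,t_v)$ in which $s$ is a selected $i$-subtree, $v\sim_iw$, and
\[
\tp_{k-1}(s)=\tp_{k-1}(t_v^{-i}).
\]
Since $\tp_k(t_w)=\tp_k(U(w))$, every selected $i$-subtree and every $t_v$ with $v\sim_iw$ occurs in a triple with first entry $i$.

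Form a tree $r$ with root colour $c(w)$ that has, for each triple, two copies of $s$ as $i$-subtrees. By (K2), it has the class of $t_w$ and is good. Replace these copies, one at a time, with the corresponding trees $t_v^{-i}$. The $k$-type of $r$ remains $p_k(w)$ throughout. At the end, the $i$-subtrees are exactly the $t_v^{-i}$ with $v\sim_iw$, so the $(k+1)$-type is $p_{k+1}(w)$.

It remains to show that one replacement preserves goodness. Let $s$ be the $i$-subtree to be replaced with $t_v^{-i}$. We move the root to the root of $s$. That is, let $r'$ be the tree with $(r')^{-i}=s$ whose $i$-subtrees are $r^{-i}$ and the other $i$-subtrees of $r$. Then $W(r')=W(r)$, so $r'$ is good. The $(k-1)$-types of the $i$-subtrees of $r'$ form the set
\[
\{\tp_{k-1}(U(u)^{-i})\mid u\sim_iw\}.
\]
No type is lost, because of the second copy, and $r^{-i}$ contributes the type for $u=w$. As $v$ and $w$ lie in the same $i$-cell, this is also the set of $(k-1)$-types of the $i$-subtrees of $t_v$. Together with the choice of the triple, this gives $\tp_{k-1}(r')=\tp_{k-1}(t_v)$.

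Since $k-1\ge N$, splicing shows that $(r')^i+t_v^{-i}$ is good. Its model is the model of $r$ after the replacement. This proves the claim.

If $W$ has finite cells, each $U(w)$ is now a finitely branching limit of good trees. By closedness it is good, and hence so is $W$.

For general $W$, consider the bad trees $t$ such that all order-$(N+1)$ profiles of $W(t)$ lie in $T_{N+1}$. They form a regular set. By the previous paragraph it contains no finite-state tree, so it is empty. Every profile of $W(U(w))$ is a profile of $W$. Hence each $U(w)$ is good, and so is $W$.
\end{proof}

\subsubsection{Step 3}

We now let a computation choose the depth at which a scheme is cut. A model is \emph{rational} if its worlds form a regular language of nonempty words, the worlds of each colour form a regular language, and there are rational functions $f_i$ with $v\sim_i v'\iff f_i(v)=f_i(v')$.

\begin{lemma}\label{clock}
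Let $\Delta$ be a scheme, and let $y_0,y_1$ be finite-state trees with the root colour of $\Delta_\infty$. From a counter machine and a configuration $z_0$, one can compute a set $Z\ni z_0$ and a rational model with finite cells whose components are
\[
W(y_0+\Delta_{\tau(z_0)})\qquad\text{and}\qquad W(y_1+\Delta_{\tau(z)}),\quad z\in Z\setminus\{z_0\}.
\]
Here $Z$ is a regular language, and the function $\tau:Z\to\N\cup\{\infty\}$ has the following properties. The value $\tau(z_0)$ is finite if and only if the machine halts from $z_0$. All values are finite if and only if it halts from every configuration.
\end{lemma}

\begin{proof}
Write configurations with counters in unary. Let $Y$ consist of the words $\gamma h$, where $\gamma$ is a configuration and $h$ is any word of rules. Put $f(\gamma h)=\gamma'he$ when rule $e$ leads from $\gamma$ to $\gamma'$. Each rule acts injectively, so $f$ is an injective rational partial function. With a new letter $\bullet$, define
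\[
Z=Y\cup(Y\setminus f(Y))\,\bullet^+,\qquad
g(z)=\begin{cases}f^{-1}(z)&\text{if }z\in f(Y),\\ z\bullet&\text{otherwise.}\end{cases}
\]
The function $g:Z\to Z$ is total, injective and rational. Call the words of $Z\setminus g(Z)$ \emph{terminal}. They are the words $\gamma h$ with $\gamma$ halting.

Let $\tau(z)=\sup\{k\mid z\in g^k(Z)\}$. Then $\tau(\gamma h\bullet^d)$ is $d$ plus the running time from $\gamma$. This gives both assertions about $\tau$.

Put $y(z_0)=y_0$, and $y(z)=y_1$ otherwise. Fix finite graphs for $y_0,y_1$ and the trees $r_b$. Write paths from initial vertices as words of edges. With new separators $\#$ and $\flat$, the worlds are the following words, where $z\in Z$:
\begin{enumerate}
\item $z\#p$, where $p$ is a possibly empty path of $\Delta$;
\item $z\#p\#p'$, where $z$ is terminal, $p$ is a path of $\Delta$ ending at $s$, and $p'$ is a nonempty path in the graph of $r_{\beta(s)}$;
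\item $z\flat p'$, where $p'$ is a nonempty path in the graph of $y(z)$.
\end{enumerate}
A world has the colour of the last vertex of its last path. The words $z\#$ are \emph{roots}. Every other world has a parent, joined to it by an edge with the label of its own last edge. The parent of $z\#pe$ is $g(z)\#p$. In the other two forms, delete the last edge, reading $z\#p\#$ as $z\#p$ and $z\flat$ as $z\#$. The worlds and colours are regular, and the parent function is rational.

Every world descends from a root, because $g$ is total. The descendants of $z\#$ of the first form are the $z'\#p$ with $g^{|p|}(z')=z$. Such a $z'$ exists exactly when $|p|\le\tau(z)$. It is then unique, and it is terminal exactly when $|p|=\tau(z)$. So the tree below $z\#$ is $y(z)+\Delta_{\tau(z)}$.

Finally, let $f_i(v)$ be the parent of $v$ if $v$ is entered by an $i$-edge, and $v$ itself otherwise. This function is rational, and its nonempty fibres are the $i$-cells of these finitely branching trees.
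\end{proof}

\subsubsection{Step 4}

All prefixes of a run are runs, and in the bygone-state semantics every way of splitting a run gives a world. To keep these additional worlds good, we interleave the construction with an automaton already known to satisfy $P$.

\begin{lemma}\label{embed}
From an automaton $G_0$ and a rational model $R$, one can compute an automaton $G$ with the following properties.
\begin{enumerate}[(i)]
\item In either semantics, $W(G)$ is the disjoint union of two models. One has a morphism to $W(G_0)$, and the other has a morphism onto $R$. In particular, if $G_0$ satisfies $P$, then $G$ satisfies $P$ if and only if $R$ is good.
\item If $G_0$ is divergence-free and $R$ has finite cells, then $G$ is divergence-free.
\item The events and labeling functions of $G$ depend only on $G_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode the values of the $f_i$ injectively over two labels not used in $G_0$. Take transducers for the $f_i$ that read one letter per transition. Form their product with a deterministic automaton recognizing the worlds and colours of $R$, and keep only the states on accepting runs. Subdivide every transition, through at least one fresh state, so that each new transition writes at most one label for each agent. Its event is the tuple of these outputs, and its $i$-label is the $i$th entry.

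Call the result $H$. An accepting run of $H$ reads a world $v$ of $R$, has $i$-label sequence $f_i(v)$, and ends in a state that determines $c(v)$. Every world is read by some accepting run.

The states of $G$ are the pairs $(q,h)$ of states of $G_0$ and $H$, together with one dead state of each colour. A pair has the colour of $q$, and is initial if both entries are. A transition between pairs moves exactly one entry. Whenever $h$ is accepting, a new event $\$$ leads from $(q,h)$ to the dead state of the colour determined by $h$. All agents see $\$$ as a new label. This gives (iii).

We prove (i) for bygone states. For current states, omit $\pi_2$. Divide the worlds $(\pi_1,\pi_2)$ according to whether $\pi_1$ contains $\$$. No cell meets both parts.

If $\pi_1$ does not contain $\$$, project both runs to $G_0$. This preserves colours and each $\sim_i$, since the label alphabets are disjoint. Suppose that $(\sigma_1,\sigma_2)$ is $\sim_i$-equivalent to the projection. Keep the $H$-transitions of $\pi_1$ and $\pi_2$, and the final $\$$ if there is one. Interleave them with $\sigma_1$ and $\sigma_2$, respectively, so that $A_i$ sees its labels in the original order. This is possible because the two entries move independently and $\$$ does not depend on $q$. The result is $\sim_i$-equivalent to $(\pi_1,\pi_2)$ and projects to $(\sigma_1,\sigma_2)$. So the projection is a morphism.

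If $\pi_1$ contains $\$$, then $\pi_2$ has length zero. Map the pair to the world $v$ read by the $H$-part of $\pi_1$. This map is onto $R$, and preserves colours and each $\sim_i$. Given $v'\sim_i v$, choose an accepting run reading $v'$ and interleave it with the unchanged $G_0$-part as above. So this map is also a morphism.

For (ii), a cycle of $G$ unobservable to $A_i$ yields such a cycle in $G_0$ or $H$. A cycle of $H$ reads at least one letter and can be inserted into an accepting run. Repeating it would give an infinite $i$-cell of $R$.
\end{proof}

\subsubsection{Step 5}

\begin{theorem}\label{main}
Fix either semantics. Let the inputs range over a family $\Gc$, which consists either of all automata or of all divergence-free automata. Let $P$ be a definable epistemic property satisfied by at least one automaton in $\Gc$.
\begin{enumerate}[(i)]
\item If $P$ is closed and spliceable, then it has order $N+1$, and $\Ver(P)$ belongs to $(N+1)$-$\mathsf{EXPTIME}$.
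\item If $P$ is closed but not spliceable, then $\Ver(P)$ is $\Pi^0_1$-hard. For the divergence-free family it is $\Pi^0_1$-complete, and $G$ satisfies $P$ if and only if $\Prof_n(G)\subset T_n$ for all $n$.
\item If $P$ is not closed, then $\Ver(P)$ is $\Pi^0_2$-hard.
\end{enumerate}
The case, and the number $N$, can be computed from a formula defining $P$. In particular,
\[
\Ver(P)\text{ is decidable}\iff\Ver(P)\text{ is r.e.}\iff P\text{ has finite order}.
\]
\end{theorem}

\begin{proof}
Fix $G_0\in\Gc$ satisfying $P$. By Lemma~\ref{embed}, the question whether a rational model with finite cells is good reduces to $\Ver(P)$.

(i) This follows from Theorem~\ref{glue} and Fact~\ref{obs}.

(ii) Take classes as in \eqref{failure}. Lemma~\ref{schemes}(i) gives schemes $\Gamma,\Gamma',\Delta,\Delta'$ for $a,a',b,b'$, respectively, with $\Gamma_\infty=\Gamma'_\infty$ and $\Delta_\infty=\Delta'_\infty$. For $k\in\N$, closedness and \eqref{scheme} give the following table, in which $l$ ranges over $\N$.
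\begin{center}
\begin{tabular}{lll}
tree & status & reason\\ \hline
$r_a+\Delta'_k$ & bad & has class $a+b'$\\
$r_a+\Delta'_\infty$ & good & limit of $r_a+\Delta_l$, of class $a+b$\\
$\Gamma_\infty+\Delta'_k$ & good & limit of $\Gamma'_l+\Delta'_k$, of class $a'+b'$\\
$\Gamma_\infty+\Delta'_\infty$ & good & limit of $\Gamma'_l+\Delta'_l$, of class $a'+b'$
\end{tabular}
\end{center}
Apply Lemma~\ref{clock} to $\Delta'$, with $y_0=r_a$ and $y_1=\Gamma_\infty$. By the last two rows, all components with $z\ne z_0$ are good, whatever the machine does. By the first two rows, the remaining component is good exactly when the machine runs forever from $z_0$. Fact~\ref{machines} gives $\Pi^0_1$-hardness.

If $G$ satisfies $P$, then $\Prof_n(G)\subset T_n$ for all $n$. Conversely, suppose that these inclusions hold and $G$ is divergence-free. Then $W(G)$ has finite cells, so every $U(w)$ is a finitely branching limit of good trees. By closedness, $G$ satisfies $P$. The inclusions are decidable uniformly in $n$, which gives membership in $\Pi^0_1$.

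(iii) Take the scheme of Lemma~\ref{schemes}(ii), and let $y_0=y_1$ be a single node. The tree $\Delta_k$ is good exactly when $k$ is finite. So the model of Lemma~\ref{clock} is good exactly when the machine halts from every configuration. Fact~\ref{machines} gives $\Pi^0_2$-hardness.

The case is computable by Lemma~\ref{schemes}(iii). Finally, finite order implies decidability by Fact~\ref{obs}. If $\Ver(P)$ is r.e., then (ii) and (iii) are excluded, and (i) gives finite order.
\end{proof}

\begin{remark}
By Lemma~\ref{embed}(iii), the lower bounds hold for one fixed event set and fixed labeling functions, depending on $P$. They also rule out any sound and complete system of mechanically checkable certificates for a property in case (ii) or (iii).
\end{remark}

The same tools classify evaluation at a single world.

\begin{theorem}\label{point}
For a definable epistemic property $P$ and either semantics, the following are equivalent.
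\begin{enumerate}[(i)]
\item Given $G$ and a world $w$ of $W(G)$, it is decidable whether $P$ holds at $w$.
\item Over all models, $p_N(w)$ determines whether $P$ holds at $w$.
\item A formula of basic epistemic logic defines $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each profile is described by a basic formula, so (ii) implies (iii). The truth of a basic formula of depth $n$ is determined by $p_n$, so (iii) implies (i) by Fact~\ref{obs}.

If (ii) fails, unfolding gives a pair in $I_N$ whose classes disagree on whether $P$ holds at the root. Of the two schemes in Lemma~\ref{schemes}(i), let $\Delta$ be the one whose class disagrees on this with $\Delta_\infty$. Apply Lemma~\ref{clock} with single-node trees $y_0,y_1$, and then Lemma~\ref{embed} with any $G_0$. We can compute a world of $W(G)$ that maps to the root $z_0\#$. The truth of $P$ there tells whether the machine halts from $z_0$. So (i) fails.
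\end{proof}

\begin{example}\label{ex}
\normalfont
Take two agents and either semantics. Each property below is satisfied by a one-state automaton without transitions.
\begin{enumerate}
\item Let the colours be $s$ (secret) and $\neg s$. The property $\CK s\vee\CK\neg s$ says that it is common knowledge whether the state is secret. A model is good exactly when every cell has one colour, so the property has order $1$. Nevertheless, no profile determines its truth at a single world of a secret ray, as a non-secret world may lie farther away. By Theorem~\ref{point}, evaluation at a given world is undecidable.

\item Let the colours be ``normal'' and two faults $d_1,d_2$. The property $\CK\neg d_1\vee\CK\neg d_2$ says that one of the faults is commonly known to be absent. It is closed, since a bad tree shows both faults at finite depth. It is not spliceable. Indeed, take two two-sided paths, normal except for $d_1$ far to the left in one and $d_2$ far to the right in the other. A splice contains both faults. Violations have finite witnesses, so verification is $\Pi^0_1$-complete.

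\item The property $\neg\CK s$ is an opacity requirement: the secret never becomes common knowledge. An entirely secret ray is bad, but is a limit of good rays. So verification is $\Pi^0_2$-hard. It is $\Pi^0_2$-complete, since it asks that every world have a finite chain to a non-secret world.
\end{enumerate}
\end{example}

\subsection{Necessity of definability}

\begin{theorem}\label{wild}
For two agents and four colours, there is an epistemic property $P$ without finite order such that, in both semantics, some automaton satisfies $P$ and $\Ver(P)$ is decidable.
\end{theorem}

\begin{proof}
For $\xi\in\{0,1\}^\Z$, let $\Lambda(\xi)$ have worlds $\Z$, $1$-cells $\{2j,2j+1\}$ and $2$-cells $\{2j-1,2j\}$. Put $c(2j+r)=(r,\xi_j)$ for $r\in\{0,1\}$. The profile $p_n(w)$ carries the same information as the colours of $w-n,\dots,w+n$. We identify sequences that differ by a shift. If $\xi$ is periodic, then $\Lambda(\xi)$ has a morphism onto a finite cycle, which an automaton realizes by Fact~\ref{finite}.

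Consider the substitutions
\[
\sigma_1:\ 0\mapsto01,\ 1\mapsto011,\qquad \sigma_2:\ 0\mapsto0111,\ 1\mapsto01111.
\]
On sequences they are injective, their images are disjoint, and no sequence in either image contains $00$. We shall choose $j_1,j_2,\ldots\in\{1,2\}$. Let $\rho_k=\sigma_{j_1}\circ\cdots\circ\sigma_{j_k}$, with $\rho_0$ the identity. Let $\Omega_k$ be its image, and put $\eta_k=\rho_k(0^\Z)$. The sets $\Omega_k$ decrease, and $\eta_k\in\Omega_k\setminus\Omega_{k+1}$. Define $P$ to hold at the worlds that are bisimilar to a world of some $\Lambda(\eta_k)$. The automata realizing the $\eta_k$ satisfy $P$.

Enumerate all pairs of an automaton and a semantics, with models $W_1,W_2,\dots$. Stage $k$ chooses $j_k$ and decides whether $W_k$ is good. Let $B$ be the disjoint union of the finite cycles for $\eta_0,\dots,\eta_{k-1}$. Compute $n$ such that worlds of $B$ with equal order-$n$ profiles have equal order-$(n+1)$ profiles. Using Fact~\ref{obs}, test whether every order-$(n+1)$ profile of $W_k$ occurs in $B$.

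If so, equality of order-$n$ profiles between $W_k$ and $B$ implies equality of order-$(n+1)$ profiles, and hence is a bisimulation. Thus $W_k$ is good. Put $j_k=1$.

If not, find a world $w$ of $W_k$ whose order-$(n+1)$ profile does not occur in $B$. The two candidates for $\Omega_k$ are disjoint compact shift-invariant sets with computable sets of factors. So we can find an order $d$ at which their models share no profile. Choose $j_k$ such that $p_d(w)$ occurs in no $\Lambda(\xi)$ with $\xi\in\Omega_k$. All $\eta_l$ with $l\ge k$ lie in $\Omega_k$. Hence $P$ fails at $w$, whatever the later choices are, and $W_k$ is bad. Running the stages therefore decides $\Ver(P)$.

Finally, let $\zeta_k=\rho_k((001)^\Z)$. It lies in $\Omega_k\setminus\Omega_{k+1}$ and differs from $\eta_k$. So it differs from every $\eta_l$, and $\Lambda(\zeta_k)$ is bad. Each of its factors of length at most $2^k$ lies in $\rho_k(00)$, $\rho_k(01)$ or $\rho_k(10)$, and thus occurs in $\eta_k$ or $\eta_{k+1}$. For any $n$ and all large $k$, every order-$n$ profile of $\Lambda(\zeta_k)$ therefore lies in $T_n$. So $P$ has no finite order. All these sequences are periodic, so automata already witness this failure.
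\end{proof}

\section{Conclusion}

For a definable epistemic property satisfied by some automaton, we showed that verification is decidable exactly when the property has finite order, and that this condition can be tested. The iteration of the concurrent composition and the observer used in \cite{ZHGS,Z26} is therefore complete for such properties, for current and bygone states alike. Other tools may be faster, but cannot verify more of them. For evaluation at a single run, the decidable definable properties are those of basic epistemic logic.

Our reductions use unobservable events, so they do not classify properties over automata in which every agent observes every event. We also leave open the classification for properties with temporal operators, or with distributed knowledge, which is not invariant under bisimulation.

\begin{thebibliography}{99}
\bibitem{Ben} C.~H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.} 17, 1973.
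\bibitem{Ber} J.~Berstel. \emph{Transductions and Context-Free Languages}. Teubner, 1979.
\bibitem{BG} A.~Blumensath and E.~Gr\"adel. Finite presentations of infinite structures: automata and interpretations. \emph{Theory Comput. Syst.} 37, 2004.
\bibitem{BDE} R.~Bozianu, C.~Dima, and C.~Enea. Model checking an epistemic $\mu$-calculus with synchronous and perfect recall semantics. \emph{TARK}, 2013. arXiv:1310.6434.
\bibitem{BMM} L.~Bozzelli, B.~Maubert, and A.~Murano. The complexity of model checking knowledge and time. \emph{IJCAI}, 1595--1601, 2019.
\bibitem{Cui24} B.~Cui, Z.~Ma, S.~Li, and X.~Yin. On epistemic properties in discrete-event systems: a uniform framework and its applications. arXiv:2409.06588, 2024.
\bibitem{Cui22} B.~Cui, X.~Yin, S.~Li, and A.~Giua. You don't know what I know: on notion of high-order opacity in discrete-event systems. arXiv:2203.17051, 2022.
\bibitem{GGPT} G.~Gamard, P.~Guillon, K.~Perrot, and G.~Theyssier. Rice-like theorems for automata networks. \emph{STACS}, 2021.
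\bibitem{JW} D.~Janin and I.~Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. \emph{CONCUR}, 1996.
\bibitem{Koz} D.~Kozen. Results on the propositional $\mu$-calculus. \emph{Theoret. Comput. Sci.} 27, 1983.
\bibitem{KS} S.~A. Kurtz and J.~Simon. The undecidability of the generalized Collatz problem. \emph{TAMC}, 2007.
\bibitem{LM} D.~Lind and B.~Marcus. \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.
\bibitem{vdM} R.~van der Meyden. Common knowledge and update in finite environments. \emph{Inform. and Comput.} 140, 1998.
\bibitem{vdMS} R.~van der Meyden and N.~V. Shilov. Model checking knowledge and time in systems with perfect recall. \emph{FSTTCS}, 1999.
\bibitem{Min} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Otto} M.~Otto. Eliminating recursion in the $\mu$-calculus. \emph{STACS}, 1999.
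\bibitem{RS} M.~O. Rabin and D.~Scott. Finite automata and their decision problems. \emph{IBM J. Res. Dev.} 3, 1959.
\bibitem{SE} R.~S. Streett and E.~A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. \emph{Inform. and Comput.} 81, 1989.
\bibitem{Z26} K.~Zhang. Order-2 bygone-state opacity of labeled finite-state automata. arXiv:2606.26503, 2026.
\bibitem{ZG} K.~Zhang and A.~Giua. On detectability of labeled Petri nets and finite automata. \emph{Discrete Event Dyn. Syst.} 30, 2020.
\bibitem{ZHGS} K.~Zhang, X.~Han, A.~Giua, and C.~Seatzu. High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141, 2024.
\end{thebibliography}

\end{document}
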